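# Label errors and minimum norm ReLU networks: Sharp thresholds between stability and arbitrary predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurate $n$ labels must be for a shallow ReLU network with weight decay $\lambda\ge0$ to be reliable in a fixed dimension $d\ge2$. In the gaps of the data distribution, the critical label error is $\sqrt\lambda+n^{-1/2-3/(2d)}$. Below it, the network approaches the minimum norm extensions of the target. Above it, label errors can make the network converge to any continuous function which agrees with the target on the data domain. At test points inside the data domain, the critical error for interpolation is $n^{-1/2-1/(2d)}$.

## 1 Introduction

A wide neural network can fit a data set in many ways, and weight decay selects a fit of small norm. This selection is a standard explanation for the predictions of a network between and beyond its training points. It has mostly been studied for exact labels or independent noise. Labels produced by a numerical solver, a teacher network or an adversary instead have errors which are small but structured.

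How large may such errors be? In one dimension, Hanin (2021) shows that a prediction of a minimum norm interpolant is controlled by the two nearest labels on either side. To our knowledge, the question has been open in every dimension $d\ge2$, where the kink of a single neuron crosses the whole domain. We answer it with matching upper and lower bounds.

1. We find the error level at which weight decay loses control over the gaps of the data distribution (Section 2). Above this level, **every** continuous extension of the target to the convex hull of the data domain is a possible limit.
2. We find the corresponding level for test points inside the data domain (Section 3). Minimum norm interpolation amplifies label errors by the factor $n^{1/2+1/(2d)}$. An error vector whose total Euclidean length tends to zero can therefore dictate any finite number of predictions.

The stability bounds hold against errors chosen with full knowledge of the sample. The errors in the converse statements are fixed before the sample is drawn, and they affect every global minimizer.

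### 1.1 Previous work

**Minimum norm interpolation.** Ongie et al. (2020) and Parhi and Nowak (2021) describe the function space associated with weight decay. For exact labels and a slowly vanishing penalty, Park et al. (2023) use $\Gamma$-convergence to show that empirical risk minimizers approach minimum norm extensions of the target. Li et al. (2026) prove $L^2$ rates for minimum norm interpolation in weighted variation spaces, for exact labels and targets in the space. Hanin (2021) obtains optimal uniform rates for univariate Lipschitz targets. For Sobolev kernels, targets outside the native space are treated by Narcowich et al. (2006).

**Label errors.** In linear models with Gaussian features, minimum norm interpolators are robust to adversarial errors (Wojtaszczyk, 2010; Chinot et al., 2022). For ReLU networks and independent noise, Joshi et al. (2024) analyze univariate interpolation, Yang and Zhou (2024) prove near-optimal $L^2$ rates under regularization, and Ding et al. (2026) give lower bounds for least squares in the uniform norm. Jha et al. (2023) show experimentally that changing labels alone can implant backdoors. None of these works identifies the thresholds studied here.

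**Techniques.** Our stability proof in the gaps follows the compactness argument of Park et al. (2023). The condition that errors be small compared to $\sqrt\lambda$ is classical in inverse problems (Engl et al., 1996). The converse combines stratified sampling of neurons (Bourgain and Lindenstrauss, 1988; Siegel and Xu, 2024) with dual certificates for separated spikes (Candès and Fernandez-Granda, 2014).

### 1.2 Preliminaries

**Conventions.** Let $d\ge2$, let $D\subset\mathbb R^d$ be bounded, open and connected, and let $\Omega$ be its closed convex hull. The inputs $x_1,x_2,\dots$ are iid and uniform in $D$. The labels are
$$y_i=f^*(x_i)+e_i,\qquad i=1,\dots,n.$$
We write $\|u\|_n^2=\frac1n\sum_i u(x_i)^2$, and $\|\cdot\|_\infty$ is the supremum norm on $\Omega$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

**Concepts.** We consider networks with a linear unit and the weight decay penalty:
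$$f(x)=c_0+c\cdot x+\sum_{j=1}^m a_j\max\{w_j\cdot x-b_j,0\},\qquad \frac12\sum_{j=1}^m\big(a_j^2+|w_j|^2\big).$$
Let $\Theta$ be the set of pairs $\theta=(w,b)\in S^{d-1}\times\mathbb R$, with $\theta$ and $-\theta$ identified. We also regard $\theta$ as the hyperplane $\{w\cdot x=b\}$. The function $\sigma_\theta(x)=\frac12|w\cdot x-b|$ differs from a ReLU neuron by an affine function. The Barron semi-norm is
$$[f]_{\mathcal B}=\inf\Big\{\|\nu\|:\ f=\text{affine}+\int\sigma_\theta\,d\nu\ \text{ on }\Omega\Big\},$$
where $\|\nu\|$ is the total variation of the signed measure $\nu$. The space $\mathcal B$ consists of the functions with finite semi-norm.

For $\lambda>0$, an *estimator* $\hat f$ is any minimizer of
$$\frac1n\sum_{i=1}^n\big(f(x_i)-y_i\big)^2+\lambda[f]_{\mathcal B}.$$
For $\lambda=0$, it is any interpolant of minimal semi-norm. By the AM-GM inequality and Carathéodory's theorem, every globally optimal network of width $m>n$ is an estimator.

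## 2 General threshold result

Let $\mathcal M$ be the set of minimizers of $[f]_{\mathcal B}$ subject to $f=f^*$ on $D$. We call its elements *minimum norm extensions*. Assume that $0\le\lambda=\lambda_n\le n^{-c}$ for some $c>0$, and set
$$\varepsilon_n=\sqrt{\lambda_n}+n^{-\frac12-\frac3{2d}}.$$

**Theorem 2.1.** *Let $f^*\in H^{(d+3)/2}(\mathbb R^d)$.*

*(a) We have $\inf_{f\in\mathcal M}\|\hat f-f\|_\infty\to0$ in probability, uniformly over all errors with $\max_i|e_i|\le\varepsilon_n(\log n)^{-2}$ and all estimators.*

*(b) Let $g\in C(\Omega)$ be any function with $g=f^*$ on $D$. There are deterministic functions $v_n$ with $\|v_n\|_\infty\le\varepsilon_n(\log n)^{42}$ such that, for the errors $e_i=v_n(x_i)$, we have $\|\hat f-g\|_\infty\to0$ in probability, uniformly over all estimators.*

For example, let $D=\{1<|x|<2\}$ and $f^*=0$, so that $\mathcal M=\{0\}$. Labels of size $\varepsilon_n$, up to logarithms, make the network reproduce any prescribed continuous function in the unit ball which vanishes on the unit sphere. The error on $D$ still tends to zero uniformly.

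**Remark 2.2.** Theorem 2.1 goes beyond the known convergence results in three respects.

1. It allows adversarial errors and includes exact interpolation.
2. It gives a converse at the same scale. Just above the threshold, all continuous extensions of $f^*$ occur as limits.
3. It separates networks from kernel methods. Kernel estimators are orthogonal to all functions which vanish on $D$. If their norms stay bounded and they converge to $f^*$ on $D$, then every weak cluster point is the minimum norm extension. In part (b), the semi-norms of our estimators stay bounded whenever $g$ is smooth, and the limit is nevertheless $g$.

All proofs are given in the Appendix.

## 3 Predictions inside the data domain

In this section, $\lambda=0$.

### 3.1 Individual test points

A test point in $D$ has training points at distance about $n^{-1/d}$. This protects it, but only by a factor $n^{1/d}$.

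**Theorem 3.1.** *Let $z_1,\dots,z_K\in D$ be fixed and distinct.*

*(a) W.h.p., for all $f^*\in\mathcal B$, all errors, all estimators and all $k$,*
$$|\hat f(z_k)-f^*(z_k)|\le C(\log n)^2\Big(n^{-\frac1d}[f^*]_{\mathcal B}+n^{\frac12+\frac1{2d}}\max_i|e_i|\Big).$$

*(b) Fix $f^*\in\mathcal B$ and any values $y_1^*,\dots,y_K^*\in\mathbb R$. There are deterministic functions $v_n$ with*
$$\|v_n\|_\infty\le n^{-\frac12-\frac1{2d}}(\log n)^{94}$$
*such that, for the errors $e_i=v_n(x_i)$, we have $\max_k|\hat f(z_k)-y_k^*|\to0$ in probability, uniformly over all estimators.*

Taking $f^*=0$ and rescaling identifies the Lebesgue function of minimum norm ReLU interpolation. At each fixed $z\in D$, w.h.p.,
$$\sup_{\max_i|y_i|\le1}|\hat f(z)|=n^{\frac12+\frac1{2d}}\quad\text{up to logarithmic factors},$$
however ties between interpolants are broken.

The errors in (b) satisfy $\sum_ie_i^2\to0$. In our construction, they also vanish at the nearest neighbors of the test points.

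### 3.2 Hölder targets

A target of low smoothness is a Barron function plus a small error. This leads to the worst-case rate for exact labels.

**Corollary 3.2.** *Let $d\ge3$, $0<s<(d+3)/2$, $z\in D$ and $e_i=0$. W.h.p., however ties are broken,*
$$(\log n)^{-C}\,n^{\frac{d+1-2s}{2d}}\ \le\ \sup_{\|f^*\|_{C^s(\mathbb R^d)}\le1}|\hat f(z)-f^*(z)|\ \le\ (\log n)^{C}\,n^{\frac{d+1-2s}{2d}}.$$
*The upper bound also holds for $d=2$.*

As in the guarantee of Hanin (2021), the supremum is taken after the inputs are drawn. The critical smoothness is $s=(d+1)/2$.

## 4 Relating Label Errors, Sparsity and Identifiability

This section explains the exponents informally, for $\lambda=0$. Let $h=n^{-1/d}$.

Errors of size $\varepsilon$ can be fitted at a cost of about $\varepsilon h^{-(d+3)/2}$ in the semi-norm. A bump of unit height costs about $1$ in a gap of unit size and about $1/h$ between neighboring sample points. Comparing these costs gives both thresholds. The difficulty is to show that a norm minimizer can be forced to spend its budget on a bump which no training point sees.

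Let $F$ be the function which we want to plant, normalized to unit semi-norm. We replace its smooth density of neurons by $m$ random neurons at spacing $t$. After a cheap correction, the resulting network $T$ differs from $F$ by about $t^{3/2}m^{-1/2}$. This discretization error is our label error.

The network $T$ has kinks, and each kink crosses $D$. We show that the sample detects them when
$$t^{3/2}m^{-1/2}\gg h^{3/2}n^{-1/2}=h^{(d+3)/2}.$$
Any interpolant must then pay for these kinks, and a minimal one has almost no norm left to cancel their sum away from the data.

To plant a bump of radius $h$, we only need neurons whose hyperplanes pass near the bump. Thus $m\approx ht^{-d}$, and the condition permits $t\approx h^{1+1/(d+3)}$. The sample resolves these neurons on a scale finer than its own spacing, because each hyperplane passes close to many sample points. This is impossible in one dimension.

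## 5 Conclusion

Up to logarithmic factors, we have shown the following.

1. Weight decay controls predictions in the gaps of the data distribution exactly up to label errors of size $\sqrt\lambda+n^{-1/2-3/(2d)}$.
2. Minimum norm interpolation is stable at individual points of the data domain exactly up to errors of size $n^{-1/2-1/(2d)}$.
3. Above either threshold, the affected predictions can be prescribed freely.

These results concern global minimizers, worst-case errors and a fixed dimension. We have not optimized the powers of $\log n$. The lower bound of Corollary 3.2 for $d=2$ is not settled here.

# Appendix

Throughout, $n$ is large, $\ell=\log n$ and $h=n^{-1/d}$. Constants $c,C>0$ do not depend on $n$. We fix $\beta\in C_c^\infty(B_1(0))$ with $\beta(0)=1$. The space $\Theta$ carries the measure $d\theta$ induced by $dw\,db$ and the metric $\operatorname{dist}(\theta,\theta')=\min_\pm|\theta\pm\theta'|$.

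## A Barron space

Since $D$ is connected, it lies on one side of any hyperplane $\theta$ which misses it. In that case $\sigma_\theta$ is affine on $\Omega$. We may therefore restrict representing measures to the compact set of hyperplanes which meet $\Omega$. By weak-$*$ compactness, the infimum defining $[f]_{\mathcal B}$ is attained.

Almost surely, the empirical measures converge weakly to the uniform distribution on $D$. We work on this event. In particular, $\|a\|_\infty\le C\|a\|_n$ for all affine functions $a$ and all large $n$.

**Lemma A.1.** *If $[f_n]_{\mathcal B}$ and $\|f_n\|_n$ are bounded, then a subsequence converges uniformly on $\Omega$ to some $f$ with $[f]_{\mathcal B}\le\liminf_n[f_n]_{\mathcal B}$.*

*Proof.* Pass to a subsequence which realizes the lower limit and along which optimal measures $\nu_n$ converge weakly-$*$ to some $\nu$. The functions $\int\sigma_\theta\,d\nu_n$ converge pointwise and are uniformly Lipschitz, so they converge uniformly. The affine parts are then bounded in $\|\cdot\|_n$, so they converge along a further subsequence. Finally, $\|\nu\|\le\liminf\|\nu_n\|$. ∎

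The next lemma is known (Ongie et al., 2020; Mao et al., 2024). We include the short proof.

**Lemma A.2.** *Every Schwartz function $U$ satisfies*
$$U=\text{affine}+\int\sigma_\theta\,\rho_U(\theta)\,d\theta\quad\text{on }\mathbb R^d,\qquad|\rho_U(w,b)|\le C_U(1+|b|)^{-3}.$$
*Moreover, $[U]_{\mathcal B}\le C\|U\|_{H^{(d+3)/2}}$ for all $U\in H^{(d+3)/2}(\mathbb R^d)$.*

*Proof.* Fourier inversion in polar coordinates gives $U(x)=\int_{S^{d-1}}p_w(w\cdot x)\,dw$, where $\hat p_w(s)=c_d|s|^{d-1}\hat U(sw)$. Set $\rho_U(w,b)=p_w''(b)$. Its Fourier transform in $b$ is $-c_d|s|^{d+1}\hat U(sw)$, which has three integrable derivatives, uniformly in $w$. This gives the decay. The representation follows because $p_w(y)-\frac12\int|y-b|\,p_w''(b)\,db$ is affine in $y$.

Only a bounded range of $b$ matters on $\Omega$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$[U]_{\mathcal B}^2\le C\|\rho_U\|_{L^2}^2=C\int|k|^{d+3}|\hat U(k)|^2\,dk.$$
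Density and Lemma A.1 extend the bound to $H^{(d+3)/2}$. ∎

## B Two estimates for random samples

### B.1 The cost of fitting label errors

Let $a_i\le a_i'$ be the distances from $x_i$ to its nearest and second nearest neighbors in the sample, both capped at $h$. We fit errors by local bumps, as Rakhlin and Zhai (2019) do for kernels. An additional affine factor handles close pairs.

**Lemma B.1.** *Let $Z\in L^2(D)$ and $\kappa\in(0,1]$ be deterministic, possibly depending on $n$. W.h.p., for every vector with $|e_i|\le|Z(x_i)|\,1_{\{a_i\le\kappa h\}}$, there is $G\in\mathcal B$ with $G(x_i)=e_i$ for all $i$ and*
$$[G]_{\mathcal B}\le C\ell^{3/2}\,\kappa^{\frac{d-2}2}\,h^{-\frac{d+3}2}\,\|Z\|_{L^2(D)}.$$

For $\kappa=1$, the indicator is always one.

*Proof.* **Step 1.** Let $l_i$ be an affine function of slope at most $1/a_i$ which equals one at $x_i$ and zero at its nearest neighbor. Set
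$$\varphi_i(x)=l_i(x)\,\beta\big(2(x-x_i)/a_i'\big),\qquad G=\sum_ie_i\varphi_i.$$
Then $\varphi_i(x_j)=1_{\{i=j\}}$ and $|\nabla^k\varphi_i|\le C_k(a_i'/a_i)(a_i')^{-k}$.

No point lies in three of the supports. Otherwise, the center with the largest $a_i'$ would have two neighbors at distance less than $a_i'$.

Let $I$ be the set of indices for which $a_i'$ lies in a given dyadic interval $(p/2,p]$. For integers $k\ge0$, bounded overlap gives
$$\Big\|\sum_{i\in I}e_i\varphi_i\Big\|_{H^k}^2\le C_k\,p^{d-2k}\sum_{i\in I}e_i^2(a_i'/a_i)^2.$$
By log-convexity of Sobolev norms, this also holds for $k=(d+3)/2$. W.h.p. $\min_ia_i\ge n^{-2}$, so there are $O(\ell)$ dyadic groups. Lemma A.2 and the Cauchy–Schwarz inequality yield
$$[G]_{\mathcal B}^2\le C\ell\sum_i\frac{e_i^2}{a_i^2a_i'}.$$

**Step 2.** For $s\le s'\le1$, a union bound over the possible neighbors gives
$$\mathbb P(a_i\le sh,\ a_i'\le s'h\mid x_i)\le Cs^d(s')^d.$$
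Summing over dyadic $s$ and $s'$, we obtain
$$\mathbb E\Big(\frac{1_{\{n^{-2}\le a_i\le\kappa h\}}}{a_i^2a_i'}\ \Big|\ x_i\Big)\le C\ell\,\kappa^{d-2}h^{-3}.$$
Multiply by $Z(x_i)^2$, sum over $i$, and apply Markov's inequality with a further factor $\ell$. Since $nh^{-3}=h^{-d-3}$, the claim follows. ∎

### B.2 A sampling inequality

Split the sample into halves $X'$ and $X''$. Tile $\mathbb R^d$ by cubes of side
$$H=C_0(\ell/n)^{1/d}\le C\ell^{1/2}h,$$
and keep those contained in $D$. In each cube, mark $d+1$ subcubes of side $cH$ around the vertices of a simplex of fixed shape, where $c$ is small. If $C_0$ is large, then w.h.p. every marked subcube contains a point of $X'$, and every cube contains at most $C\ell$ sample points.

Choose one point of $X'$ in each marked subcube. On each cube, let $Pu$ be the affine function which agrees with $u$ at these $d+1$ points. The interpolation coefficients are uniformly bounded, and $P$ reproduces affine functions. On the union of the cubes, we therefore have
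$$|\sigma_\theta-P\sigma_\theta|(x)\le CH\,1_{\{|w\cdot x-b|\le CH\}}.\tag{1}$$

Given fixed points $z_1,\dots,z_K\in\Omega$ and a scale $r\in\{1,h/\ell\}$, define
$$\omega(x)=\Big(\sum_{k=1}^K\frac1{r+|x-z_k|}\Big)^{1/2}.$$
On $\Omega$, we have $c\le\omega\le Cr^{-1/2}$.

**Lemma B.2.** *Let $\alpha$ be supported in a fixed compact subset of $D$ and satisfy $|\alpha|\le A\omega$. Assume that $(\alpha,X')$ is independent of $X''$. Then w.h.p., for all $u\in\mathcal B$,*
$$\Big|\int\alpha u\,dx\Big|\le CA\ell^2\Big(r^{-1/2}\|u\|_n+h^{\frac{d+3}2}[u]_{\mathcal B}\Big).$$

*Proof.* Condition on $\alpha$ and $X'$. Let $\mathsf m$ be the empirical measure of $X''$, multiplied by the volume of $D$. Then
$$\int\alpha u\,dx=\int\alpha Pu\,dx+\int\alpha(u-Pu)\,d\mathsf m+\int\alpha(u-Pu)\,(dx-d\mathsf m).$$
Each cube has volume and $\mathsf m$-measure at most $C\ell/n$. The first two terms are thus bounded by $C\ell\|\alpha\|_\infty\frac1n\sum_i|u(x_i)|$, which is sufficient. The last term is bounded by
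$$[u]_{\mathcal B}\ \sup_\theta\Big|\int\alpha(\sigma_\theta-P\sigma_\theta)\,(dx-d\mathsf m)\Big|.$$

Since $d\ge2$, the integral of $\omega^2$ over any slab of width $CH$ in $\Omega$ is at most $CH\ell$. By (1), each integrand is bounded by $CAHr^{-1/2}$ and has variance at most $CA^2H^3\ell$. It is also $CAr^{-1/2}$-Lipschitz in $\theta$. Bernstein's inequality and a union bound over a net of polynomial size show that, w.h.p., the supremum is at most
$$CA\Big(\frac{\ell H^{3/2}}{\sqrt n}+\frac{\ell H}{n\sqrt r}\Big)\le CA\ell^2\Big(h^{\frac{d+3}2}+h^{d+\frac12}\Big)\le CA\ell^2h^{\frac{d+3}2}.\qquad∎$$

## C Planting a network

Let $z_k$, $r$ and $\omega$ be as above. Fix $U_1,\dots,U_K\in C_c^\infty(\mathbb R^d)$ and set
$$F(x)=\sum_{k=1}^Kr\,U_k\Big(\frac{x-z_k}r\Big).$$
By Lemma A.2 and rescaling, $F$ is represented by a density $\rho$ with
$$|\rho|\le C\bar\rho,\qquad\bar\rho(w,b)=\frac1r\sum_k\Big(1+\frac{|b-w\cdot z_k|}r\Big)^{-3},\qquad\int\bar\rho\,d\theta\le C.$$

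Fix $\eta>0$ and let $D_\eta=\{x\in D:\operatorname{dist}(x,\partial D)\ge2\eta\}$. Let $\Theta_\eta$ be the set of hyperplanes which meet $D_\eta$. Let $\mu_\eta$ be the integral of $|\rho|$ over the hyperplanes which meet $D$ but not $D_\eta$.

**Proposition C.1.** *Assume either that $r=1$, or that $r=h/\ell$ and $\lambda=0$. Let $\mu_\eta+\ell^{-2}\le\xi\le1$. There is a random function $v\in\mathcal B$, independent of the sample, with the following properties.*

*(i) W.h.p., $|v|\le\ell^{42}\varepsilon_n\omega$ on $\Omega$ and $[F+v]_{\mathcal B}\le C$, where $C$ does not depend on $\eta$ or $\xi$.*

*(ii) Let $\Lambda$ be a signed measure on $\Omega$ which is determined by $X'$, vanishes on affine functions, and is supported in a ball of radius $R\ge r$. W.h.p., the following holds for every $G$ with $[G]_{\mathcal B}\le\xi$. If $Y=F+v+G$ and $\hat f$ is any estimator for the labels $Y(x_i)$, then*
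$$|\Lambda(\hat f-Y)|\le C_*\|\Lambda\|R\,\xi,$$
*where $C_*$ is an absolute constant.*

*Proof.* In this proof, $C$ may depend on $\eta$ and the $U_k$, while $O(\xi)$ has an absolute constant. Define $q,t,\delta,\tau$ by
$$q=\ell^{-5},\qquad t^{\frac{d+3}2}=q^{-6}\varepsilon_nr^{1/2},\qquad\delta=t/q,\qquad\tau=q^2t.$$
In both cases, $t/r$ tends to zero polynomially in $n$. In particular, $t\le r$, $\delta\le1$ and $N:=rt^{1-d}\ge1$. We also have $C\sqrt q=o(\xi)$.

**Step 1. Separated random neurons.** Up to sign, the sphere is the radial projection of the $d$ faces $\{x_i=1\}$ of $[-1,1]^d$. This projection is bi-Lipschitz. Cut the product of each face with the $b$-axis into cubes of side comparable to $t$, and shrink each cube about its center by the factor $1-q$.

The images of these cubes in $\Theta$ have measure comparable to $t^d$, diameter at most $Ct$, and mutual distances at least $c_1qt$. Keep the images $Q_j$ which meet the set $\{\min_k|b-w\cdot z_k|\le r/q\}$.

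Choose $\theta_j=(w_j,b_j)$ uniformly in $Q_j$, independently of each other and of the sample. Set
$$c_j=|Q_j|\,\rho(\theta_j)\,1_{\Theta_\eta}(\theta_j),\qquad T=\sum_jc_j\sigma_{\theta_j},\qquad M=\sum_j|c_j|.$$
Since $t\le r$, the function $\bar\rho$ varies by a bounded factor on each unshrunk cube. Hence $|c_j|\le Ct^d/r$ and $M\le C$, independently of $\eta$. Shrinking loses $\bar\rho$-mass at most $Cq$, and discarding cubes loses at most $Cq^2$. Therefore
$$[F-\mathbb ET]_{\mathcal B}\le\mu_\eta+Cq.\tag{2}$$

We will also use the following estimate for $x\in\Omega$ and $s\le Cr/q$:
$$\sum_j\mathbb P\big(|w_j\cdot x-b_j|\le s\big)\le Ct^{-d}s\,\frac rq\,\omega(x)^2=C\,\frac s{qt}\,N\omega(x)^2.\tag{3}$$
Indeed, the event forces $|w_j\cdot(x-z_k)|\le Cr/q$ for some $k$. These directions have measure at most
$$C\sum_k\min\Big\{1,\frac r{q|x-z_k|}\Big\}\le C\,\frac rq\,\omega(x)^2.$$
For each direction, the admissible values of $b$ lie in an interval of length $2s$.

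**Step 2. The label error.** For $p\in\mathbb R^{d+1}$, let $\sigma_p(x)=\frac12|p\cdot(x,-1)|$. Let $\pi_p(\theta)$ be the weights of multilinear interpolation on the lattice $\delta\mathbb Z^{d+1}$, where the sign of $\theta$ is fixed by the faces of Step 1. Define
$$\tilde\sigma_\theta=\sum_p\pi_p(\theta)\sigma_p,\qquad\tilde T=\sum_jc_j\tilde\sigma_{\theta_j},\qquad v=(T-\tilde T)-\mathbb E(T-\tilde T).$$

The map $p\mapsto\sigma_p(x)$ is Lipschitz, and it is linear on each side of its kink. For $x\in\Omega$, this gives
$$|\sigma_\theta-\tilde\sigma_\theta|(x)\le C\delta\,1_{\{|w\cdot x-b|\le C\delta\}}.$$
Thus $v(x)$ is a sum of independent centered terms bounded by $C\delta t^d/r$. By (3), its variance is at most $C(\delta t^d/r)^2q^{-2}N\omega(x)^2$.

The function $v$ has a Lipschitz constant polynomial in $n$. Bernstein's inequality and a net argument show that, w.h.p., everywhere on $\Omega$,
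$$|v|\le C\ell\,\frac{\delta t^d}{rq}\sqrt N\,\omega=C\ell q^{-2}t^{\frac{d+3}2}r^{-1/2}\omega=C\ell^{41}\varepsilon_n\omega.$$

At most $C(r/q)\delta^{-d}$ lattice points can occur in $\tilde T$, and each satisfies $[\sigma_p]_{\mathcal B}\le C$. We use independence, the bound $\sum_p\pi_p^2\le1$ and the Cauchy–Schwarz inequality to obtain
$$\mathbb E\,[\tilde T-\mathbb E\tilde T]_{\mathcal B}\le C\Big(\frac r{q\delta^d}\Big)^{1/2}\Big(\sum_j\mathbb Ec_j^2\Big)^{1/2}\le C\Big(\frac{t^d}{q\delta^d}\Big)^{1/2}\le C\sqrt q.$$
Now $F+v-T=(F-\mathbb ET)-(\tilde T-\mathbb E\tilde T)$. By (2) and Markov's inequality, w.h.p.
$$[F+v-T]_{\mathcal B}\le\xi.\tag{4}$$
This proves (i).

**Step 3. Detecting one neuron.** Choose a non-negative, radially non-increasing $\chi\in C_c^\infty(B_\eta(0))$ whose integral over a hyperplane through the origin is one. Its integral over any other hyperplane is at most one.

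Choose an even $\psi\in C_c^\infty(-1,1)$ with
$$\psi(0)=1,\qquad-\tfrac12\le\psi\le1,\qquad\int y^k\psi(y)\,dy=0\quad\text{for }k=0,\dots,d.$$
A narrow bump at zero, plus a small correction supported away from zero, has these properties.

For $\theta\in\Theta_\eta$, choose $x_\theta\in\theta\cap D_\eta$ measurably and set
$$A_\theta(x)=\chi(x-x_\theta)\,\psi\Big(\frac{w\cdot x-b}\tau\Big).$$
For all other $\theta$, set $A_\theta=0$. The Laplacian of $\sigma_{\theta'}$ is the surface measure on $\theta'$, so
$$\Phi(\theta,\theta'):=\int\Delta A_\theta\;\sigma_{\theta'}\,dx=\int_{\theta'}A_\theta.$$
It follows that $-\frac12\le\Phi\le1$, and that $\Phi(\theta,\theta)=1$ for $\theta\in\Theta_\eta$. We claim that
$$|\Phi(\theta,\theta')|\le C\big(1+\operatorname{dist}(\theta,\theta')/\tau\big)^{-d-2}.\tag{5}$$

Let $\gamma$ be the length of the projection of $w$ onto $(w')^\perp$. If $\Phi\ne0$, some point of $\theta'\cap D$ lies within distance $\tau$ of $\theta$. This implies $\operatorname{dist}(\theta,\theta')\le C(\gamma+\tau)$, which settles the case $\gamma\le\tau$.

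If $\gamma>\tau$, use the coordinate $y$ along that projection and integrate out the other coordinates on $\theta'$. Then
$$\Phi=\int\bar\chi(y)\,\psi\big(\gamma(y-y_0)/\tau\big)\,dy,$$
where $\bar\chi$ has uniformly bounded derivatives. Taylor expansion of $\bar\chi$ at $y_0$ and the vanishing moments give $|\Phi|\le C(\tau/\gamma)^{d+2}$. This proves (5).

**Step 4. Detecting all neurons at once.** Let $\zeta:\Theta\to[-1,1]$ be determined by $X'$, and set
$$\alpha=\sum_j\Big(\zeta(\theta_j)\Delta A_{\theta_j}-\mathbb E_{\theta_j}\,\zeta(\theta_j)\Delta A_{\theta_j}\Big).$$
This function is supported in a fixed compact subset of $D$, and it integrates to zero against affine functions.

We have $|\Delta A_\theta|\le C\tau^{-2}1_{\{|w\cdot x-b|\le\tau\}}$. As in Step 2, Bernstein's inequality, (3) and a net argument give, w.h.p.,
$$|\alpha|\le C\ell\tau^{-2}\sqrt N\,\omega=C\ell q^2\varepsilon_n^{-1}\omega.\tag{6}$$

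The open balls of radius $c_1qt/2$ around the $\theta_j$ are disjoint. On the $j$-th ball, define $\Psi(\theta)=\Phi(\theta_j,\theta)$ and $\bar\zeta(\theta)=\zeta(\theta_j)$. Set both functions to zero elsewhere.

By (5) and separation, the neurons whose ball does not contain $\theta$ contribute at most $Cq^{d+2}$ to $\sum_j|\Phi(\theta_j,\theta)|$. Also, $\sum_j\mathbb E|\Phi(\theta_j,\theta)|\le C(\tau/t)^d$. Consequently,
$$\sup_\theta\Big|\int\alpha\,\sigma_\theta\,dx-\bar\zeta(\theta)\Psi(\theta)\Big|\le Cq.\tag{7}$$

**Step 5. Every estimator uses the planted neurons.** By (4), we have $[Y-T]_{\mathcal B}\le2\xi$. Comparing $\hat f$ with the competitor $Y$ gives
$$[\hat f]_{\mathcal B}\le M+2\xi,\qquad\|\hat f-Y\|_n\le C\sqrt\lambda.$$
In both of our cases, $r^{-1/2}\sqrt\lambda\le\varepsilon_n$. Lemma B.2 and (6) therefore show that, w.h.p., simultaneously for all $G$ and $\hat f$,
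$$\Big|\int\alpha(\hat f-Y)\,dx\Big|\le C\ell^3q^2\le\xi.$$

Let $\nu$ be an optimal representing measure for $\hat f$. We apply (7) to $\hat f$, $T$ and $Y-T$. Since $\Psi(\theta_j)=1$ whenever $c_j\ne0$, we obtain
$$\int\bar\zeta\,\Psi\,d\nu=\sum_jc_j\zeta(\theta_j)+O(\xi).\tag{8}$$
We use (8) for two choices of $\zeta$.

First take $\zeta=\operatorname{sign}\rho$. Then $\int|\Psi|\,d|\nu|\ge M-O(\xi)$, while $\|\nu\|\le M+2\xi$. Since $-\frac12\le\Psi\le1$,
$$\int(1-\Psi)\,d|\nu|\le3\int(1-|\Psi|)\,d|\nu|=O(\xi).\tag{9}$$

Next take $\zeta(\theta)=\Lambda(\sigma_\theta)/(\|\Lambda\|R)$. This function is bounded by one, because $\Lambda$ vanishes on constants and is supported in a ball of radius $R$. It is $C/R$-Lipschitz in $\theta$. As $t\le R$, we have $|\zeta-\bar\zeta|\le Cq$ wherever $\Psi\ne0$.

By (9), the left side of (8) is thus $\int\zeta\,d\nu+O(\xi)$. Since $\Lambda$ vanishes on affine functions, (8) becomes
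$$\Lambda(\hat f)=\Lambda(T)+\|\Lambda\|R\cdot O(\xi).$$
Finally, $|\Lambda(Y-T)|\le2\xi\|\Lambda\|R$. This proves (ii). ∎

## D Proofs of the main theorems

For the converse statements, it suffices to construct random error functions which are independent of the sample. If the size bound and the conclusion hold jointly w.h.p., then Fubini's theorem provides a realization which satisfies the size bound and for which the conclusion holds w.h.p. over the sample.

*Proof of Theorem 2.1.* **Step 1. Stability.** By Lemmas A.1 and A.2, there exists $f_0\in\mathcal M$.

If $\sqrt\lambda\ge h^{(d+3)/2}$, then $\max_ie_i^2\le4\lambda\ell^{-4}$, and we use $f_0$ as a competitor. Otherwise, $\max_i|e_i|\le2h^{(d+3)/2}\ell^{-2}$. Lemma B.1, with constant $Z$ and $\kappa=1$, then fits the errors by a function $G$ with $[G]_{\mathcal B}\le C\ell^{-1/2}$, and we use $f_0+G$.

On the event of that lemma, both cases give
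$$[\hat f]_{\mathcal B}\le[f_0]_{\mathcal B}+o(1),\qquad\|\hat f-f^*\|_n=o(1),$$
uniformly over errors and estimators. By Lemma A.1, any sequence of such functions has a uniformly convergent subsequence. Its limit equals $f^*$ on $D$ and has semi-norm at most $[f_0]_{\mathcal B}$, so it lies in $\mathcal M$. This proves (a).

**Step 2. Reduction.** The function $g-f^*$ is continuous and vanishes on $\overline D$. On $\Omega$, it is therefore a uniform limit of functions in $C_c^\infty(\mathbb R^d\setminus\overline D)$. By a diagonal argument, it suffices to treat $g\in H^{(d+3)/2}$ and, for each fixed $\xi\in(0,1)$, to achieve $\|\hat f-g\|_\infty\le C_D\xi$ w.h.p. Here $C_D$ depends only on $D$.

**Step 3. Prescribing the limit.** By Lemma A.2, we can write $g=F+G$ with $F\in C_c^\infty(\mathbb R^d)$ and $[G]_{\mathcal B}\le\xi$. Take $r=K=1$, so that $\omega\le1$. Since $D$ is open, $\mu_\eta\to0$ as $\eta\to0$. Fix $\eta$ with $\mu_\eta\le\xi/2$, and let $v$ be as in Proposition C.1.

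The errors $e_i=v(x_i)$ have the required size, and the labels are the values of $Y=g+v$. For $u=\hat f-Y$, comparison with $Y$ gives $[u]_{\mathcal B}\le C$ and $\|u\|_n\le C\sqrt\lambda$.

Let $\Pi$ denote affine interpolation at $d+1$ fixed, affinely independent points of $D$. The function $u-\Pi u$ is Lipschitz with a constant independent of $n$. Apply Proposition C.1(ii) to the functionals $u\mapsto(u-\Pi u)(z)$, for $z$ in a sufficiently fine fixed net of $\Omega$. This gives $\|u-\Pi u\|_\infty\le C_D\xi$ w.h.p.

It follows that $\|\Pi u\|_n\le C_D\xi+o(1)$. Since $\Pi u$ is affine, we obtain $\|u\|_\infty\le C_D\xi$. As $\|v\|_\infty\to0$, this proves (b).

If $g$ is smooth, we can take $G=0$ on $\Omega$ and use the same $F$ for every $\xi$. The semi-norms then stay bounded, as stated in Remark 2.2. ∎

*Proof of Theorem 3.1.* Set $\Lambda_k(u)=(u-Pu)(z_k)$. This measure is determined by $X'$ and vanishes on affine functions. It has bounded total variation and is supported in a ball of radius $CH$.

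**Step 1. Stability.** Let $u=\hat f-f^*$ and $\bar e=\max_i|e_i|$. Lemma B.1 and minimality give
$$[u]_{\mathcal B}\le2[f^*]_{\mathcal B}+C\ell^{3/2}h^{-\frac{d+3}2}\bar e.$$
By (1),
$$|u(z_k)|\le|Pu(z_k)|+|\Lambda_k(u)|\le C\bar e+CH[u]_{\mathcal B}.$$
Since $H\le C\ell^{1/2}h$, this proves (a).

**Step 2. Bumps between the sample points.** Take $r=h/\ell$ and $U_k=(y_k^*-f^*(z_k))\beta$. The expected number of sample points in the support of $F$ is at most $C\ell^{-d}$. Hence $F$ vanishes on the sample w.h.p.

Fix $\eta$ so that every $z_k$ lies in the interior of $D_\eta$. Then $\mu_\eta\le Cr^2$, and Proposition C.1 applies with $\xi=2\ell^{-2}$ and $\varepsilon_n=h^{(d+3)/2}$.

**Step 3. Removing the errors near the test points.** Let $B$ be the union of the balls of radius $\ell^{-100}$ around the $z_k$, and define
$$v_n=r^{-1}v\,1_{\Omega\setminus B}.$$
Outside $B$, we have $\omega\le C\ell^{50}$. Thus $\|v_n\|_\infty\le C\ell^{93}h^{(d+1)/2}$, as required.

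Since $d\ge2$, we have $\|\omega1_B\|_{L^2}\le C\ell^{-50}$. Apply Lemma B.1 with $Z=\ell^{42}\varepsilon_n\omega1_B$ and $\kappa=1$. It yields a function $G_0$ which agrees with $v1_B$ on the sample and satisfies $[G_0]_{\mathcal B}\le\ell^{-6}$.

Set $G=rf^*-G_0$ and $Y=F+v+G$. Then $[G]_{\mathcal B}\le\xi$ and $Y(x_i)=ry_i$. Since $\lambda=0$, the function $r\hat f$ is an estimator for these labels. Proposition C.1 and (1) give
$$|\Lambda_k(r\hat f-F-v)|\le CH\ell^{-2}=o(r).$$

We evaluate the three terms. The interpolation points which define $\Lambda_k$ lie in $B$, so their labels are exact. Therefore
$$\Lambda_k(\hat f)=\hat f(z_k)-Pf^*(z_k)=\hat f(z_k)-f^*(z_k)+o(1).$$
Moreover,
$$\Lambda_k(F)=r\big(y_k^*-f^*(z_k)\big),\qquad|\Lambda_k(v)|\le C\ell^{42}h^{\frac{d+3}2}r^{-1/2}=o(r).$$
Dividing by $r$ yields $\hat f(z_k)=y_k^*+o(1)$. ∎

*Proof of Corollary 3.2.* **Step 1. Upper bound.** After multiplying by a fixed cutoff, we may assume that $f^*$ has compact support. Its Littlewood–Paley piece at frequency $2^j$ is bounded by $C2^{-js}$ in both $L^\infty$ and $L^2$. The sum $f_h$ of the pieces with $2^j\le1/h$ thus satisfies
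$$\|f^*-f_h\|_\infty\le Ch^s,\qquad[f_h]_{\mathcal B}\le Ch^{s-\frac{d+3}2}.$$
Apply Theorem 3.1(a) with target $f_h$ and errors $(f^*-f_h)(x_i)$. The resulting bound is $C\ell^2h^{s-(d+1)/2}$.

**Step 2. Lower bound.** Repeat the proof of Theorem 3.1(b) with target zero, $K=1$, $z_1=z$ and $y_1^*=1$. In addition, set $e_i=0$ whenever $a_i\le\kappa h$, where $\kappa=\ell^{-100}$.

Since $d\ge3$ and $\|\omega\|_{L^2(D)}\le C$, Lemma B.1 shows that this adds to $G_0$ a term of semi-norm at most
$$C\ell^{3/2}\kappa^{1/2}\ell^{42}\le\ell^{-6}.$$
Proposition C.1 holds simultaneously for all admissible $G$. Hence every estimator for the labels $e_i$ still satisfies $\hat f(z)=1+o(1)$ w.h.p.

These labels are the exact values of
$$f(x)=\sum_ie_i\,\beta\Big(\frac{2(x-x_i)}{\kappa h}\Big).$$
The non-zero summands have disjoint supports, and none of these supports contains $z$. Thus $f(z)=0$ and
$$\|f\|_{C^s}\le C(\kappa h)^{-s}\max_i|e_i|\le\ell^Ch^{\frac{d+1}2-s}.$$
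The target $f^*=f/\|f\|_{C^s}$ gives the lower bound. ∎
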